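# The Alternating Direction Method of Multipliers for Separable Convex Programs with a Continuum of Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fukushima's decomposition algorithm solves a separable convex program by adjusting the prices of $m$ resources and their allocation among finitely many subsystems. This paper asks whether each subsystem still settles down when the subsystems form an arbitrary probability space. We assume a Karush-Kuhn-Tucker pair with square integrable resource use, and a recession condition on each subsystem. For every $m$, the allocations converge in measure. For $m=1$ they converge almost everywhere and in $L^2$, and obey a maximal inequality independent of the number of subsystems. For $m=2$ all three of these stronger conclusions can fail. In particular, the iterates of almost every subsystem can be unbounded although the problem has a unique solution.

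**Keywords:** Convex programming, separable problems, decomposition, alternating direction method of multipliers, almost everywhere convergence, strong convergence.

## 1. Introduction

Decomposition methods are intended for problems with very many subsystems, so it is useful to know which of their properties do not depend on that number. The purpose of this paper is to study the algorithm of Fukushima [8] on the problem

$$
\begin{aligned}
\text{(P)}\qquad\text{minimize}\quad&\int f_\omega(x(\omega))\,d\mu\\
\text{subject to}\quad&\int c_{i\omega}(x(\omega))\,d\mu\le0,\quad i=1,\dots,m,\\
&x(\omega)\in X_\omega\subset R^d .
\end{aligned}
$$

Here $(\Omega,\mu)$ is a complete probability space of subsystems, the functions $f_\omega,c_{i\omega}:R^d\to R$ are convex, and the sets $X_\omega$ are nonempty, closed and convex. All depend measurably on $\omega$. We write $c_\omega=(c_{1\omega},\dots,c_{m\omega})$, and admit those measurable $x$ for which $f_\omega(x(\omega))$ and the positive part of $c_\omega(x(\omega))$ are integrable. Large markets and stochastic programs with expectation constraints have this form. The problem of [8] is the case of the uniform measure on $n$ points.

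The algorithm is the alternating direction method of multipliers applied to the dual of (P). Its convergence theorem [8, Theorem 3.1] is proved one subsystem at a time. The resources allocated to a subsystem converge, so its iterates are bounded and their limit points are optimal for the limiting allocation. We ask whether this remains true when $\Omega$ is infinite. Later extensions of the method, such as [3, 15], also deal with finitely many subsystems.

General theory does not answer the question. The method belongs to the Douglas-Rachford family [7], and the method of partial inverses [13] gives weak convergence of the allocations in $L^2$. This says nothing about an individual subsystem. Using a construction of Hundal [9], Bùi and Combettes [5] showed that these methods need not converge in norm. Bùi, Luo and Wang [6] showed the same for the Douglas-Rachford method with two normal cones. The subspace in these examples is a hyperplane, so having only one coupling constraint is not enough by itself. The closest positive result known to us is due to Bauschke and Borwein [4]: alternating projections between a Hilbert lattice cone and a hyperplane that meets it converge in norm.

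In this paper, we show that the answer depends on the number of resources. Under the assumption of Section 3, the allocations always converge in measure (Theorem 3.1). With one resource, the conclusion of [8] holds for almost every subsystem, and the allocations converge in $L^2$ (Theorems 4.1 and 4.2). No smoothness, strict convexity or uniqueness is required. With two resources, convergence in $L^2$ can fail (Theorem 5.2), and almost every subsystem can have unbounded iterates (Theorem 5.4). The distinction already appears for finite $n$, in the fraction of subsystems that ever stray far from equilibrium.

## 2. Preliminaries

In this section, we recall two known results. We write $a\cdot b$ and $|a|$ for the Euclidean inner product and norm, and $\langle a,b\rangle$ and $\|a\|$ for those of $L^2=L^2(\Omega;R^m)$. A bar denotes the integral: $\bar a=\int a\,d\mu$. Standard facts about normal integrands and measurable selections [12, Chapter 14] are used without comment.

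The first result is due to Spingarn [13]. Let $A$ be a maximal monotone operator on a Hilbert space, let $J=(I+A)^{-1}$, and let $V$ be a closed subspace. Suppose that some $(s,t)\in V\times V^\perp$ satisfies $t\in As$. Then, from any initial point in $V\times V^\perp$, the iteration

$$
s^{k+1}=P_VJ(s^k+t^k),\qquad t^{k+1}=P_{V^\perp}(I-J)(s^k+t^k)\tag{2.1}
$$

converges weakly to such a pair.

The second is the compactness theorem for Young measures [2]. Every bounded sequence in $L^2$ has a subsequence $\{a^k\}$ for which there is a measurable family of probability measures $\pi_\omega$ on $R^m$ satisfying

$$
\liminf_k\int\psi(\omega,a^k(\omega))\,d\mu\ \ge\ \iint\psi(\omega,b)\,d\pi_\omega(b)\,d\mu\tag{2.2}
$$

for every nonnegative normal integrand $\psi$. If $\psi$ is instead measurable in $\omega$, continuous in $b$, and bounded in absolute value by a multiple of $1+|b|$, then the integrals on the left converge to the right-hand side.

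## 3. Algorithm

The following assumption is in force throughout. For finite $\Omega$ it is implied by the assumption of [8].

**Assumption.**

(a) For each $\omega$, the functions $f_\omega,c_{1\omega},\dots,c_{m\omega}$ and the set $X_\omega$ have no common direction of recession.

(b) There are a feasible $x^\circ$ with $c(x^\circ)\in L^2$ and a vector $y^\circ\ge0$ such that $y^\circ\cdot\int c(x^\circ)\,d\mu=0$ and, almost everywhere, $x^\circ(\omega)$ minimizes $f_\omega+y^\circ\cdot c_\omega$ over $X_\omega$.

With averages replaced by integrals, the algorithm of [8] reads as follows.

**Algorithm 1.**

Step 1: Choose $r>0$ and $p^0,z^0\in L^2$. Set $k:=0$.

Step 2: Put $y^{k+1}=\bar z^k-\bar p^k/r$.

Step 3: For each $\omega$, choose, measurably in $\omega$, a minimizer $x^{k+1}(\omega)$ over $X_\omega$ of
$$f_\omega(x)+\frac r2\left|\left[y^{k+1}+\frac1r\big(p^k(\omega)+c_\omega(x)\big)\right]_+\right|^2 .$$
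Put $z^{k+1}=[y^{k+1}+(p^k+c(x^{k+1}))/r]_+$.

Step 4: Put $p^{k+1}=p^k+r(y^{k+1}-z^{k+1})$. Increase $k$ by one and return to Step 2. □

The vector $-p^k(\omega)$ is the allocation of subsystem $\omega$. Multiplying $f$, $y$ and $z$ by $r$ reduces the algorithm to the case $r=1$, which we assume in all proofs.

Define
$$F_\omega(a)=\inf\{f_\omega(x)\mid x\in X_\omega,\ c_\omega(x)\le a\}.\tag{3.1}$$
By (a), the sets $\{x\in X_\omega\mid f_\omega(x)\le\alpha,\ c_\omega(x)\le a\}$ are compact. Hence $F_\omega$ is closed, proper and convex, and the infimum is attained when finite. Since
$$|[y+p+c]_+|^2=\min_{a\ge c}|y+p+a|^2,$$
with minimizer $a=[y+p+c]_+-y-p$, Step 3 is solvable and
$$-p^{k+1}(\omega)=\operatorname{prox}_{F_\omega}\big(-p^k(\omega)-y^{k+1}\big).\tag{3.2}$$
Moreover, $x^{k+1}(\omega)$ attains the infimum (3.1) for $a=-p^{k+1}(\omega)$.

Call $(p^*,y^*)\in L^2\times R^m$ an *equilibrium* if $\bar p^*=0$ and $-y^*\in\partial F_\omega(-p^*(\omega))$ almost everywhere. By (b), the pair $(p^\circ,y^\circ)$ with $p^\circ=\int c(x^\circ)\,d\mu-c(x^\circ)$ is an equilibrium, and $F(-p^\circ)=f(x^\circ)$.

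Given an equilibrium, let $S_\omega$ be the set of minimizers in (3.1) for $a=-p^*(\omega)$. *Every measurable selection of $S_\omega$ solves* (P). Indeed, $F(-p^*)$ is integrable by the subgradient inequalities at $-p^*$ and $-p^\circ$, so the selection is feasible. Also $y^*\ge0$, since $F_\omega$ is nonincreasing. For any feasible $x$, it remains to integrate
$$f(x)\ge F(c(x))\ge F(-p^*)-y^*\cdot(c(x)+p^*).$$

We now center the iteration at an equilibrium. Put
$$a^k=p^*-p^k,\quad u^k=a^k-\bar a^k,\quad v^k=y^*-z^k,\quad \eta^k=-\bar v^k,\quad e^k=y^{k+1}-y^*,$$
$$\varphi_\omega(b)=F_\omega(b-p^*(\omega))-F_\omega(-p^*(\omega))+y^*\cdot b .$$
Then $\varphi_\omega\ge0=\varphi_\omega(0)$, and the algorithm becomes
$$a^{k+1}+v^{k+1}=a^k-e^k=u^k-\eta^k,\qquad v^{k+1}\in\partial\varphi(a^{k+1}),\qquad \eta^{k+1}=\eta^k+\bar a^{k+1}.\tag{3.3}$$
For $k\ge1$ let $g_k=a^k\cdot v^k$, a function of $\omega$. The subgradient inequality gives
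$$0\le\varphi(a^k)\le g_k,\qquad v^k\cdot b\le g_k+\varphi(b)\quad\text{for all }b.\tag{3.4}$$
With $N_k=\|u^k\|^2+|\eta^k|^2$, taking squared norms in (3.3) gives $\|a^{k+1}\|^2\le N_k$ and
$$N_k-N_{k+1}=|\bar a^{k+1}|^2+\|u^{k+1}-u^k\|^2+2\bar g_{k+1}.\tag{3.5}$$
In particular, $\bar a^k\to0$ and $\sum_k\bar g_k<\infty$. We shall also use
$$E_k=\sum_{j<k}e^j,\qquad w^k=a^k+E_k,\qquad\text{for which}\quad w^k-w^{k-1}=-v^k.\tag{3.6}$$

Let $V=\{a\in L^2\mid\bar a=0\}$, and let $A$ act pointwise as $\partial F_\omega$. The pointwise proximal map is nonexpansive and sends $-p^\circ-y^\circ$ to $-p^\circ$. It therefore maps $L^2$ into itself, so $A$ is maximal monotone. By (3.2), the sequences $s^k=\bar p^k-p^k$ and $t^k=-\bar z^k$ satisfy (2.1). Thus there is an equilibrium, which we call the *limit equilibrium*, for which
$$a^k\rightharpoonup0,\qquad\eta^k\to0,\qquad e^k\to0.\tag{3.7}$$
Unless stated otherwise, $(p^*,y^*)$ is this equilibrium.

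The next proof combines two classical ideas. The first is that the iterates have bounded variation in directions in which a solution can be moved both ways, as in Moreau [10]. The second is that weak convergence to an extreme point is strong, as in Visintin [14].

**Theorem 3.1** *Under the Assumption, for every $m$, we have $p^k\to p^*$ in $L^q$ for $1\le q<2$, and $\operatorname{dist}(x^k(\omega),S_\omega)\to0$ in measure.*

*Proof.* Let $M_\omega=\{b\mid\varphi_\omega(b)=0\}$. Choose measurable functions $b_1,b_2,\dots$ whose values at $\omega$ form a dense subset of $\{b\in M_\omega\cap(-M_\omega)\mid |b|\le1\}$.

By (3.4), $|v^k\cdot b_j|\le g_k$. Hence $w^k\cdot b_j$ converges in $L^1$ and almost everywhere. Since $a^k\rightharpoonup0$, the functions $E_k\cdot b_j$ converge weakly in $L^1$. They lie in a space of dimension at most $m$, so they too converge in $L^1$ and almost everywhere. Consequently
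$$a^k\cdot b_j\to0\quad\text{in }L^1\text{ and almost everywhere.}\tag{3.8}$$

Let $\pi_\omega$ be the Young measure of any subsequence of $\{a^k\}$. Apply (2.2) with $\psi=\varphi_\omega(b)$, with $\psi=|b\cdot b_j(\omega)|$, and with the coordinates of $b$ multiplied by indicators of measurable sets. We find that, almost everywhere, the support of $\pi_\omega$ lies in $M_\omega$, it is orthogonal to all $b_j(\omega)$, and $\pi_\omega$ has mean zero.

The mean of a probability measure on $R^m$ lies in the relative interior of the convex hull of its support. Thus each point of the support has a small positive multiple in $M_\omega\cap(-M_\omega)$, and so is orthogonal to itself. Hence $\pi_\omega$ is the unit mass at $0$. Taking $\psi=|b|$, we conclude that $a^k\to0$ in $L^1$. Boundedness in $L^2$ extends this to all $q<2$.

Finally, $g_k(\omega)\to0$ almost everywhere. At such an $\omega$, along any subsequence with $a^k(\omega)\to0$,
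$$c(x^k)\le a^k-p^*\to-p^*,\qquad f(x^k)=F(-p^*)+\varphi(a^k)-y^*\cdot a^k\to F(-p^*).\tag{3.9}$$
By (a), this subsequence of $x^k(\omega)$ is bounded, and its limit points lie in $S_\omega$. Every subsequence of $\{a^k\}$ has a further subsequence tending to zero almost everywhere, so the last assertion follows. □

## 4. One resource

When $m=1$, the subsystems can be ordered by how strongly they resist a given displacement. If one of them is pushed far, all that resist less are displaced together. This gives a maximal inequality.

**Theorem 4.1** *Suppose that the Assumption holds and $m=1$. For every equilibrium $(p^*,y^*)$ and every $\lambda>0$,*
$$\mu\Big\{\sup_{k\ge1}|p^k-p^*|>\lambda\Big\}\le\frac{96}{\lambda^2}\Big(\|p^0-p^*\|^2+r^2\|z^0-y^*\|^2\Big).\tag{4.1}$$
*For the limit equilibrium and almost every $\omega$, we have $p^k(\omega)\to p^*(\omega)$, the sequence $\{x^k(\omega)\}$ is bounded, and its limit points lie in $S_\omega$.*

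*Proof.* Fix $s\ge1$ and $h>0$, and put $\alpha=\sup_{k\ge s}\mu\{|a^k|\ge h\}$. We show that
$$\mu\Big\{\sup_{k\ge s}|a^k|>4h\Big\}\le6\alpha.\tag{4.2}$$

Let $\gamma(\omega)$ be the supremum of $0$ and of those $v^j(\omega)$, $j\ge1$, for which $a^j(\omega)<2h$. By this definition and the monotonicity of $\partial\varphi_\omega$,
$$
\begin{aligned}
a^{j+1}-a^j&\ge-e^j-\gamma(\omega)&&\text{if }a^{j+1}<2h,\\
a^{j+1}-a^j&\le-e^j-\gamma(\omega)&&\text{if }a^{j+1}\ge2h.
\end{aligned}\tag{4.3}
$$
Call a real number $t\ge0$ *small* if $\sum_{j=k}^{l-1}(-e^j-t)>2h$ for some $l>k\ge s$.

Suppose that $a^s(\omega)<2h$ and $a^l(\omega)>4h$ for some $l>s$. Summing the second line of (4.3) from the last $k<l$ with $a^k(\omega)<2h$ shows that $\gamma(\omega)$ is small.

Now let $t$ be small. Choose corresponding $k,l$, with $l$ minimal for this $k$. Then $\sum_{j=i}^{l-1}(-e^j-t)\ge0$ for $k\le i\le l$. Consider any $\omega$ with $\gamma(\omega)\le t$. If $a^i(\omega)<2h$ for all $k<i\le l$, the first line of (4.3) gives $a^l-a^k>2h$. Otherwise, summing that line from the last $i\le l$ with $a^i\ge2h$ gives $a^l\ge2h$. In both cases $|a^k|\ge h$ or $|a^l|\ge h$.

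The indices $k,l$ do not depend on $\omega$, so $\mu\{\gamma\le t\}\le2\alpha$. Taking an increasing union over small $t$, we see that $\gamma(\omega)$ is small on a set of measure at most $2\alpha$. Hence $\mu\{\sup_{k\ge s}a^k>4h\}\le3\alpha$, and (4.2) follows by symmetry.

With $s=1$ and $h=\lambda/4$, Chebyshev's inequality and $\|a^k\|^2\le N_0$ give (4.1). For the limit equilibrium, Theorem 3.1 shows that $\alpha\to0$ as $s\to\infty$. Thus $a^k\to0$ almost everywhere, and (3.9) completes the proof. □

It is still conceivable that part of $\|a^k\|^2$ escapes onto sets of smaller and smaller measure. We exclude this by means of a trigonometric functional that is almost conserved along averages of the iterates.

**Theorem 4.2** *Suppose that the Assumption holds and $m=1$. Then $p^k\to p^*$ in $L^2$.*

*Proof.* By (3.5) and (3.7), $\ell=\lim\|a^k\|^2$ exists. We must show that $\ell=0$.

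Let $T$ be a large integer. All symbols $o(\cdot)$ refer to $T\to\infty$. Put
$$\delta=\sum_{j\ge T}\bar g_j=o(1),\qquad\varepsilon=\sup_{j\ge T-1}|\eta^j|=o(1).$$
For $i\ge0$, let $T_i=2^iT$ and $I_i=\{T_i,\dots,2T_i-1\}$. Let $b_i$ and $W_i$ be the averages of $a^k$ and $w^k$ over $k\in I_i$, and put
$$U_i=b_i-\bar b_i=W_i-\bar W_i.$$
Since $\bar a^k=\eta^k-\eta^{k-1}$,
$$\beta_i:=|\bar b_i|+|\bar b_{i+1}|\le3\varepsilon/T_i.\tag{4.4}$$

*Averaging loses no norm.* For $k<l$ in $I_0$, multiply $w^l-w^k=-\sum_{k<j\le l}v^j$ by $a^k$ and use (3.4). This gives
$$\langle a^l,a^k\rangle\ge\|a^k\|^2-(E_l-E_k)\bar a^k-\delta-T\bar g_k .$$
Sum over all such pairs. The last two terms contribute at most $2T^2\delta$ in absolute value. The second contributes $-\sum_k(\eta^k-\eta^{k-1})H_k$, where
$$H_k=\sum_{k<l<2T}(E_l-E_k).$$
Here $H_T=o(T^2)$, $H_{2T-1}=0$, and $H_k-H_{k+1}=(2T-1-k)e^k=o(T)$ uniformly. Summation by parts shows that this contribution is $o(T^2)$.

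Thus $\|b_0\|^2\ge\ell-o(1)$, and convexity gives $\|b_0\|^2\le\ell+o(1)$. Applying this with $T_i$ in place of $T$, and using (4.4), we obtain
$$\|U_i\|^2=\ell+o(1)\quad\text{uniformly in }i.\tag{4.5}$$

*An almost conserved quantity.* Let $W(t)$, $t\ge0$, be the piecewise linear path with $W(i)=W_i$, and define
$$\Phi(t)=T^2\left[\cos\frac{\bar W(t)}T-\int\cos\frac{W(t)}T\,d\mu\right].$$
Put $Y_i=W_i-W_{i+1}$. Since $x\mapsto T\sin(x/T)$ is 1-Lipschitz,
$$|\Phi'(t)|\le\int|Y_i|\,(|U_i|+|U_{i+1}|)\,d\mu,\qquad i<t<i+1.\tag{4.6}$$
We have $\bar W_0=o(T)$. Let $t^*\in(0,\infty]$ be the first time at which $|\bar W(t)|=\pi T$.

By (3.6), $Y_i=\sum_{j\in I_i\cup I_{i+1}}\theta_{ij}v^j$ with constants $0\le\theta_{ij}\le1$. In particular, $|\bar Y_i|\le3T_i\varepsilon$. All integers $i<t^*$, except possibly the last, also satisfy $|\bar Y_i|\le2\pi T$. Since $Y_i=U_i-U_{i+1}+\bar Y_i$ and the $U_i$ are bounded in $L^2$, (4.4) gives
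$$\sum_{i<t^*}\beta_i\int|Y_i|\,d\mu=o(1).\tag{4.7}$$

Let $G_i=\sum_{j\in I_i\cup I_{i+1}}g_j$, so that $\sum_i\bar G_i\le2\delta$. For $l\in\{i,i+1\}$, convexity gives $\varphi(b_l)\le G_i/T_i$. Hence, by (3.4),
$$Y_ib_l\le G_i+3T_i\varphi(b_l)\le4G_i.$$
Therefore $Y_iU_l\le R_i:=4G_i+\beta_i|Y_i|$. Because $Y_i$ and $U_l$ are scalars, it follows that
$$|Y_i|\,|U_l|\le2R_i-Y_iU_l .$$
This is where $m=1$ is essential. Moreover,
$$\int Y_i(U_i+U_{i+1})\,d\mu=\|U_i\|^2-\|U_{i+1}\|^2.$$
Summing (4.6) and using (4.5) and (4.7), we get, for all finite $t\le t^*$,
$$|\Phi(t)-\Phi(0)|\le4\sum_{i<t^*}\bar R_i+\sup_i\|U_i\|^2-\|U_0\|^2=o(1).\tag{4.8}$$

*The two ends of the path.* By Taylor's formula,
$$\Phi(0)=\tfrac12\int\cos(\zeta/T)\,U_0^2\,d\mu,$$
where $\zeta(\omega)$ lies between $\bar W_0$ and $W_0(\omega)$. By (3.3), $|a^{k+1}|\le|a^k|+|e^k|$. Hence there are numbers $s_T\to\infty$ with $s_T=o(T)$ such that $|\zeta|$ and $|U_0|$ are at most $|a^0|+s_T$. On the set $\{|a^0|>s_T\}$ we have $U_0^2\le4|a^0|^2$, so this set contributes $o(1)$. Elsewhere $\zeta/T\to0$ uniformly. Thus $\Phi(0)=\ell/2+o(1)$.

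If $t^*<\infty$, then $\cos(\bar W(t^*)/T)=-1$, so $\Phi(t^*)\le0$. If $t^*=\infty$, then $|\Phi(i)|\le T\int|U_i|\,d\mu$, which tends to zero as $i\to\infty$ by Theorem 3.1. In either case (4.8) gives $\ell/2\le o(1)$. Hence $\ell=0$. □

## 5. Two resources

In this section $m=d=2$, and $\Omega=(-1,1)$ carries normalized Lebesgue measure. By *data* we mean a pair $D=(\varphi,u^0)$, where $u^0\in V$ and $\varphi_\omega$ is a measurable family of sublinear functions with $0\le\varphi_\omega(x)\le|x|$. The data form a complete metric space under the distance
$$\|u^0-\tilde u^0\|+\int\max_{|x|\le1}|\varphi_\omega(x)-\tilde\varphi_\omega(x)|\,d\mu .$$
With $D$ we associate the problem and initial point
$$X_\omega=R^2,\quad c_\omega(x)=x,\quad f_\omega(x)=\varphi_\omega(x)-2(x_1+x_2),\quad p^0=-u^0,\quad z^0=(2,2).$$
The Assumption holds with $x^\circ=0$ and $y^\circ=(2,2)$. Since $f_\omega$ is strictly decreasing in each variable, $F_\omega=f_\omega$ and $x^k=-p^k$. We center at the equilibrium $(0,y^\circ)$. Then (3.3) holds with the given $\varphi$ and with $a^k=x^k$. By (3.5), $\|u^k\|\le\|u^0\|$ and $x^k-u^k\to0$.

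We call $\{x\mid\varphi_\omega(x)=0\}$ the *cone* of $\omega$. The solutions of (P) are the integrable selections of these cones with integral zero. Call a solution *free* if it belongs to $L^2$. By Section 3, the weak limit $u(D)$ of $u^k$ is free.

**Lemma 5.1** (i) *For fixed $k$, the iterates $x^k,u^k\in L^2$ depend continuously on $D$.*

(ii) *If $b$ is free, then $\langle u^k,b\rangle$ is nondecreasing in $k\ge0$.*

(iii) *Let $b\in L^2$ and $\epsilon>0$. If $D'$ is sufficiently close to $D$ and $b$ is free for $D'$, then $\langle u(D')-u(D),b\rangle\ge-\epsilon$.*

*Proof.* The proximal map of $\varphi_\omega$ is the identity minus the projection onto $\partial\varphi_\omega(0)$, a subset of the unit disc. The maximum in the definition of the distance is the Hausdorff distance between two such sets. Hence (i) follows from (3.3) by bounded convergence and induction.

Sublinearity gives $v^{k+1}\cdot b\le\varphi(b)=0$ for free $b$. Thus $\langle u^{k+1}-u^k,b\rangle=-\langle v^{k+1},b\rangle\ge0$, which is (ii).

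For (iii), choose $k$ with $\langle u^k(D),b\rangle>\langle u(D),b\rangle-\epsilon$. Apply (i) at this $k$, and then (ii) for $D'$. □

An arbitrarily small change of the data can shrink the cones by a prescribed amount. We use this to turn the limit through many small angles, with a loss of norm that is of second order at each turn. Slow rotation also underlies the examples of Baillon [1] and Hundal [9]. Here it must be produced by subsystems that interact only through two prices.

**Theorem 5.2** *For $m=2$ and any $r>0$, there is a problem satisfying the Assumption, with unique solution $x=0$, and an initial point for which $\{p^k\}$ does not converge in $L^2$.*

*Proof.* For $0\le t\le1$, define the decreasing family of cones
$$L_t(\omega)=\{x\mid \operatorname{sgn}(\omega)x_2\ge0,\ \ x_1\ge(t-|\omega|)|x_2|\}.$$
For $t'<1$, let $\chi$ be the positive multiple of $(t'-|\omega|,\operatorname{sgn}\omega)\,1_{\{|\omega|>t'\}}$ with $\bar\chi=(-1,0)$. It is a selection of $L_{t'}$.

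If $u\in V$ is a selection of $L_t$ with $\|u\|\le1$, and $t<t+\Delta\le t'$, then
$$\hat u=u+\Delta(|u_2|,0)+\Delta\Big(\int|u_2|\,d\mu\Big)\chi$$
is a selection of $L_{t+\Delta}$ in $V$. It satisfies $\|\hat u-u\|\le(1+\|\chi\|)\Delta$. By subdividing each interval $[1-2^{-l},1-2^{-l-1}]$ finely enough, we obtain $0=t_0<t_1<\cdots\to1$ such that the squares of these bounds, for the steps from $t_i$ to $t_{i+1}$, sum to less than $1/4$.

Let $D_i$ consist of $u^0=(0,\operatorname{sgn}\omega)$ and
$$\varphi_\omega=\sum_{l=0}^i\lambda_l\operatorname{dist}(\cdot,L_{t_l}(\omega)),$$
where the numbers $0<\lambda_l\le2^{-l-1}$ are chosen successively. We have $u(D_0)=u^0$, of norm one. For $u=u(D_i)$ and $u'=u(D_{i+1})$,
$$\|u'\|^2-\|u\|^2\ge2\langle u'-u,\hat u\rangle-\|\hat u-u\|^2.\tag{5.1}$$
By Lemma 5.1(iii), the first term on the right is at least $-2^{-i-3}$ when $\lambda_{i+1}$ is small. Thus $\|u(D_i)\|^2>1/2$ for all $i$.

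After constructing $D_i$, choose $k_i\ge i$ with $\|u^{k_i}(D_i)\|^2>1/2$. By Lemma 5.1(i), we may take the later $\lambda_l$ so small that this inequality also holds for $D_\infty=\lim D_i$.

The cones of $D_\infty$ are $L_1(\omega)$, on which $x_1>0$ unless $x=0$. Its only solution is therefore $0$. Thus $u^k(D_\infty)$ tends to zero weakly but not in norm. □

To defeat almost everywhere convergence, a large displacement must visit nearly all subsystems, and must do so repeatedly. The difficulty is to keep it from spreading among the subsystems that are waiting for their turn.

Let $K(\theta)$ be the sector of polar angles $[0,\theta]$. Let $\mathcal C$ be the set of data that take finitely many values and whose cones all equal one sector $K(\theta)$ with $\pi/2<\theta<3\pi/4$.

**Lemma 5.3** *Let $D\in\mathcal C$, $N\ge1$ and $0<\varepsilon<1$. Within distance $3\varepsilon$ of $D$ there are data in $\mathcal C$ for which $\mu\{\sup_k|x^k|>N\}>1-1/N$.*

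*Proof.* Let $\theta$ be the angle of $D$. Put $\tau=(\cos\theta,\sin\theta)$ and $\nu=(\sin\theta,-\cos\theta)$. Write vectors as $x=\xi\nu+h\tau$, and call $h$ the *height*. Fix $s_0>0$ with $\theta-\arctan s_0>\pi/2$. For $|s|\le s_0$, let
$$K_s=K(\theta-\arctan s)=\{x\mid x_2\ge0,\ \xi\ge sh\}.$$
These cones decrease with $s$ and contain $\nu$. The cone $K_0$ contains $\tau$ and lies in $\{\xi\ge0\}$. On $K_{s_0}$ we have $\xi\ge\kappa|x|$ for some $\kappa>0$.

We use two changes of $\varphi_\omega$, both of which can be made arbitrarily small.

- *Shrinking* the cone to a given closed convex subcone $K'$ replaces $\varphi_\omega$ by $(1-\lambda)\varphi_\omega+\lambda\operatorname{dist}(\cdot,K')$, with $\lambda>0$ small.
- *Widening* $K_0$ to $K_{-s}$, with $s>0$ small, replaces $\varphi_\omega$ by $\varphi_\omega\circ\Lambda/\|\Lambda\|$. Here $\Lambda$ is the linear map that fixes $(1,0)$ and sends $\tau-s\nu$ to $\tau$.

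*Stage 1.* Choose a set $Z$ on which $D$ is constant, with $0<\mu(Z)<\min\{\varepsilon,1/(2N)\}$. On $Z$, replace $\varphi_\omega$ by $\max\{0,-\xi\}$, whose cone is the half-plane $\{\xi\ge0\}$.

Partition $\Omega\setminus Z$, up to a null set, into finitely many sets $C$ of positive measure on which $D$ is constant. In each, reserve a subset $C'$ of measure $\mu(C)/(2N)$. Put
$$\rho=\|u^0\|+1,\qquad c_0=\rho\sum_C\big(\mu(C')^{-1/2}+\mu(Z)^{-1/2}\big).$$
Choose $0<\beta\le\mu(Z)$ and set $\sigma=2\rho\sqrt\beta$. We take $\beta$ so small that
$$4\sigma c_0\le\varepsilon^2/8,\qquad \varepsilon/(4\sqrt\beta)>N.\tag{5.2}$$
Cut the sets $C\setminus C'$ into pieces $B_1,\dots,B_M$ of positive measure at most $\beta$. Their union has measure greater than $1-1/N$.

Add $\varepsilon\mu(B_1)^{-1/2}(1_{B_1}-\mu(B_1))\tau$ to $u^0$. This changes $u^0$ by at most $\varepsilon$. It will not be changed again, so all limits below have norm at most $\rho$.

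The function $(1_{B_1}/\mu(B_1)-1_Z/\mu(Z))\tau$ is free. By Lemma 5.1(ii), the height of the present limit on $B_1$ is at least
$$\varepsilon\mu(B_1)^{-1/2}-2\|u^0\|_\infty-\rho\mu(Z)^{-1/2},$$
where $u^0$ is the original initial function. The last two terms do not depend on $\beta$. Hence, if $\beta$ was chosen small enough, the present limit satisfies
$$\int_{B_1}h^2\,d\mu\ge\varepsilon^2/2.\tag{5.3}$$

*Stages $j=2,\dots,M$.* Put $\delta_1=0$. In stage $j$, first widen the cone on $B_j$ to $K_{-\delta_j}$. Then shrink the cone on $B_{j-1}$ from $K_{-\delta_{j-1}}$ to $K_{s_0}$, in finitely many equal steps of the parameter $s$. We require $0<\delta_j\le\delta$, where $\delta$ is fixed as follows.

Every limit $u$ that occurs is constant on each of the sets $Z$, $C'$, $B_i$. It satisfies $\xi\ge-\delta|u|$ and $\bar\xi=0$, so $\int|\xi|\,d\mu\le2\delta\rho$. As the partition is now fixed, $\xi=O(\delta)$ uniformly. Hence also $u=O(\delta)$ on every piece whose cone is $K_{s_0}$. Put
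$$A_j=B_1\cup\dots\cup B_j,\qquad R_j=\Omega\setminus A_j.$$
Let $Q_j$ be the orthogonal projection of $L^2$ that replaces the height on $R_j$ by its average over $R_j$. For $u\in V$,
$$\|Q_ju\|^2=\int\xi^2\,d\mu+\int_{A_j}h^2\,d\mu+\frac1{\mu(R_j)}\Big(\int_{A_j}h\,d\mu\Big)^2 .$$
During stage $j$, only $B_{j-1}$ and $B_j$ in $A_j$ can have a cone other than $K_{s_0}$. At its end, only $B_j$ does. Since $\mu(R_j)\ge\mu(Z)\ge\beta$, we can fix $\delta$ so small that
$$\int_{A_j}h\,d\mu\le\tfrac34\sigma\quad\text{throughout stage }j,\tag{5.4}$$
$$\|Q_ju\|^2\le2\beta h_j^2+\varepsilon^2/8\quad\text{at the end of stage }j,\tag{5.5}$$
where $h_j$ is the height on $B_j$. Inequality (5.5) also covers $j=1$.

*A potential.* Let $G(u)$ be the sum, over all $C$, of the height on $C'$ minus the height on $Z$. Then $|G(u)|\le c_0$. During stage $j$ the data, and therefore the limit, are constant on each $C\cap R_j$. Thus $G(u)=\langle u,\Gamma_j\rangle$, where
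$$\Gamma_j=\sum_C\left(\frac{1_{C\cap R_j}}{\mu(C\cap R_j)}-\frac{1_Z}{\mu(Z)}\right)\tau.$$
Define
$$\Psi_j(u)=\|Q_ju\|^2+2\sigma G(u).$$
The ranges of the $Q_j$ increase, so $\Psi_j\ge\Psi_{j-1}$. We claim that each stage can be carried out with an arbitrarily small decrease of $\Psi_j$.

Consider one change in stage $j$, with limit $u$ before and $u'$ after. For the widening, put $\hat u=u$. For a shrinking from $K_s$ to $K_{s+\Delta}$, put
$$\hat u=u+\Delta|u|1_{B_{j-1}}\nu+\Delta\Big(\int_{B_{j-1}}|u|\,d\mu\Big)\chi,$$
where
$$\chi=\frac1{\delta_j}\left(\frac{1_{B_j}}{\mu(B_j)}(\tau-\delta_j\nu)-\frac{1_Z}{\mu(Z)}\tau\right).$$
The function $\chi$ is a selection of the cones, and $\bar\chi=-\nu$. So in both cases $\hat u$ is free after the change. For a shrinking, $\|\hat u-u\|\le\rho(1+\|\chi\|)\Delta$. If $\Delta$ is small, (5.4) shows that the height $\hat h$ of $\hat u$ satisfies $\int_{A_j}\hat h\,d\mu\le\sigma$.

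The function $b=Q_j\hat u+\sigma\Gamma_j$ is then also free after the change. Its integral is zero, and it equals $\hat u$ on $A_j$. On $R_j$ its $\xi$-coordinate is that of $\hat u$, hence nonnegative, which suffices on $Z$. On $C\cap R_j$ its height is at least
$$-\frac{\sigma}{\mu(R_j)}+\frac{\sigma}{\mu(C\cap R_j)}\ge0,$$
so its value lies in $K_0$.

As in (5.1),
$$\Psi_j(u')-\Psi_j(u)\ge2\langle u'-u,b\rangle-\|\hat u-u\|^2 .$$
The function $b$ is determined before the size of the change is chosen, that size being $\delta_j$ for the widening and $\lambda$ for a shrinking. By Lemma 5.1(iii), the first term on the right can therefore be made larger than any prescribed negative number. Once $\delta_j$ is fixed, the terms $\|\hat u-u\|^2$ sum to $O(\Delta)$ over the stage. This proves the claim.

*Conclusion.* Keep the total decrease of the potential below $\varepsilon^2/8$. By (5.2) and (5.3), at the end of every stage,
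$$\|Q_ju\|^2\ge\varepsilon^2/2-\varepsilon^2/8-4\sigma c_0\ge\varepsilon^2/4.$$
Then (5.5) gives $|h_j|\ge\varepsilon/(4\sqrt\beta)>N$.

The iterates lie in a finite-dimensional space of step functions, so $|x^k|>N$ on $B_j$ for some $k$. By Lemma 5.1(i), all later changes can be taken so small that this inequality persists.

After stage $M$, shrink every cone to $K_{s_0}$. The resulting data belong to $\mathcal C$. There are finitely many changes after stage 1, and their total size can be kept below $\varepsilon$. □

**Theorem 5.4** *For $m=2$ and any $r>0$, there is a problem satisfying the Assumption, with unique solution $x=0$, and an initial point for which $\{x^k(\omega)\}$ and $\{p^k(\omega)\}$ are unbounded for almost every $\omega$. Every subproblem in Step 3 has a unique solution.*

*Proof.* Let $O_N$ be the set of data for which, on a set of measure greater than $1-1/N$,
$$\sup_k|x^k(\omega)|>N\qquad\text{and}\qquad\min\{\varphi_\omega(x)\mid |x|=1,\ x_1+x_2\le0\}>0 .$$
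The first condition can be witnessed by finitely many $k$ on a set of measure still greater than $1-1/N$. Thus $O_N$ is open by Lemma 5.1(i). The second condition holds everywhere for data in $\mathcal C$. By Lemma 5.3, $O_N$ therefore meets the closure of $\mathcal C$ in a dense subset of that closure.

Baire's theorem gives data belonging to every $O_N$. For these data, $x^k(\omega)=-p^k(\omega)$ is unbounded almost everywhere. Almost every cone satisfies $x_1+x_2>0$ away from the origin, so the only solution is $0$. Every minimizer in Step 3 equals the proximal point (3.2), and is therefore unique. □

## 6. Discussion

The results also bear on the finite problem of [8]. Suppose that $(p^0,rz^0)$ is within root mean square distance one of $(p^*,ry^*)$, where $(p^*,y^*)$ is an equilibrium. With one resource, (4.1) says that at most a fraction $96/\lambda^2$ of the $n$ subsystems ever receive an allocation farther than $\lambda$ from the equilibrium allocation, whatever $n$ is.

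With two resources, this fraction can be arbitrarily close to one for every $\lambda$. To see this, apply Lemma 5.3 with $u^0=0$ and $\varepsilon=1/4$. Then approximate the resulting data by data in $\mathcal C$ that are constant on $n$ equal intervals, using the openness of $O_N$. The approximating problems are of the form treated in [8] and satisfy its assumption.

For any $m$, only degenerate subsystems can fail to converge. Suppose that $-p^*(\omega)$ lies in the relative interior of the set of minimizers of $a\mapsto F_\omega(a)+y^*\cdot a$, as it does when it is the only minimizer. Then $M_\omega$ lies in the span of $M_\omega\cap(-M_\omega)$ [11, Theorem 6.4]. For almost every such $\omega$, (3.4) and (3.8) show that $0$ is the only possible limit point of $a^k(\omega)$. A subsequence tends to $0$ by Theorem 3.1, and successive differences tend to $0$ by (3.5). Hence the whole sequence converges, and (3.9) applies. In the example of Theorem 5.4, the limiting allocation of almost every subsystem is instead the vertex of its cone.

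Our examples use unbounded sets $X_\omega$. We do not know whether almost everywhere convergence can fail for $m\ge2$ when the sets $c_\omega(X_\omega)$ are uniformly bounded.
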